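# A short proof of the contingent derivative formula for generalized weak vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhu, Li and Teo computed the contingent derivative of the set-valued map associated with a generalized weak vector variational inequality, for a compact feasible set in $\mathbb{R}^n$ and a continuously differentiable operator. We prove their formula from a single limit, which gives both inclusions at once. The proof needs only that the operator and its partial derivative in the first variable are jointly continuous. Under the same assumptions, we deduce their necessary and sufficient optimality conditions without using gap functions.

**Keywords** Contingent derivative · $\Phi$-contingent cone · Generalized weak vector variational inequality · Optimality conditions

**Mathematics Subject Classification** 49J40 · 90C31 · 90C46

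## 1 Introduction

Vector variational inequalities go back to Giannessi [5], who also studied their Minty form [6]. Chen, Goh and Yang [3] associated set-valued gap functions with such problems. The values of these functions are the maximal or weakly maximal points of an image of the feasible set. Their sensitivity analysis therefore begins with the derivative of that image.

Li, Yan and Chen [7] computed its contingent derivative for the classical problem under a coerciveness condition, and Li and Zhai [8] later generalized their result. For the Minty problem, Meng and Li [9] introduced the $\Phi$-contingent cone and obtained a formula that needs no coerciveness. Zhu, Li and Teo [10], whose account of these papers we follow, unified the two cases. More recently, Bao and Cao [2, Proposition 3.6] gave a related formula for images of moving feasible sets, under recession and semi-derivability assumptions that are not made in [10].

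The problem studied in [10] is as follows. Let $K\subset\mathbb{R}^n$ be nonempty, and let $C\subset\mathbb{R}^m$ be a pointed closed convex cone with $\operatorname{int}C\neq\emptyset$. Let $F$ map $\mathbb{R}^n\times\mathbb{R}^n$ into the space of linear operators from $\mathbb{R}^n$ to $\mathbb{R}^m$. The generalized weak vector variational inequality (GWVVI) asks for $\hat x\in K$ with

$$\langle F(\hat x,z),\hat x-z\rangle\notin\operatorname{int}C,\quad\forall z\in K.$$

It has two familiar special cases.

**Case (∗)** $F(x,z)=H(x)$ gives the weak vector variational inequality.

**Case (∗∗)** $F(x,z)=Q(z)$ gives the Minty weak vector variational inequality.

The main result of Zhu, Li and Teo [10, Theorem 3.1] is a formula for the contingent derivative of

$$G(x):=\{\langle F(x,z),x-z\rangle\mid z\in K\}$$

when $K$ is compact and $F$ is continuously differentiable. For one inclusion, they expand $F$ by Taylor's formula at moving base points and take limits term by term. For the other, they construct a sequence in the graph of $G$ and verify its convergence separately.

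We give a shorter proof. The two sides of the formula describe the limits of two difference quotients, and the difference of these quotients is one convergent integral. Hence one set of limits is a translate of the other. No remainder term has to be estimated, and no converse construction is needed.

The simplification lies in this comparison, and the tools are classical. The use of compactness and the splitting of a difference quotient already occur in [10]; see (4) and (7) there. Applying the mean value theorem in $x$ with the index $z$ frozen is the usual device in proofs of Danskin's theorem [4], and its integral form is the one behind Hadamard's lemma. We use no result of [7–10].

Section 2 fixes the notation. Section 3 proves the formula, and Sect. 4 derives the optimality conditions of [10] from it.

## 2 Notations and preliminaries

Let $m,n\geq1$. We write $\langle L,u\rangle$ for the value of a linear operator $L$ at $u$, and $t_k\downarrow0$ for a sequence of positive numbers tending to zero. The partial Fréchet derivative in the first variable is denoted by $\nabla_x$.

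**Definition 2.1** [1] Let $G:\mathbb{R}^n\to2^{\mathbb{R}^m}$ and $\hat y\in G(\hat x)$. The *contingent derivative* $DG(\hat x,\hat y)(u)$ is the set of all $y\in\mathbb{R}^m$ for which there are $t_k\downarrow0$, $u_k\to u$ and $y_k\to y$ with

$$\hat y+t_ky_k\in G(\hat x+t_ku_k)\quad\text{for all }k.$$

**Definition 2.2** [9] Let $\Phi:K\to\mathbb{R}^m$ and $z\in K$. The *$\Phi$-contingent cone* $T_\Phi(K,z)$ is the set of all $v\in\mathbb{R}^m$ for which there are $t_k\downarrow0$ and $z_k\to z$ in $K$ with

$$\frac{\Phi(z_k)-\Phi(z)}{t_k}\to v.$$

## 3 Differential properties of the set-valued map $G$

From now on, $G$ is the map defined in Sect. 1, and we assume:

**(A)** $K$ is nonempty and compact, $\nabla_xF$ exists on $\mathbb{R}^n\times K$, and both $F$ and $\nabla_xF$ are jointly continuous there.

For $\hat y\in G(\hat x)$, put

$$\hat F(z):=\langle F(\hat x,z),\hat x-z\rangle,\qquad\Omega(\hat x,\hat y):=\{z\in K\mid\hat F(z)=\hat y\}.$$

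**Theorem 3.1** *Assume* (A) *and let $\hat y\in G(\hat x)$. Then, for every $u\in\mathbb{R}^n$,*

$$DG(\hat x,\hat y)(u)=\bigcup_{z\in\Omega(\hat x,\hat y)}\Big(\langle F(\hat x,z),u\rangle+\langle\nabla_xF(\hat x,z)u,\hat x-z\rangle+T_{\hat F}(K,z)\Big).\tag{1}$$

*Proof* Let $f(x,z):=\langle F(x,z),x-z\rangle$. By the product rule, $\nabla_xf$ is continuous on $\mathbb{R}^n\times K$, and the first two summands in (1) add up to $\nabla_xf(\hat x,z)u$.

Fix $z\in K$. For sequences $t_k\downarrow0$, $u_k\to u$ and $z_k\to z$ in $K$, set

$$a_k:=\frac{f(\hat x+t_ku_k,z_k)-\hat y}{t_k},\qquad b_k:=\frac{\hat F(z_k)-\hat y}{t_k}.$$

Let $A(z)$ and $B(z)$ be the sets of all limits in $\mathbb{R}^m$ of such sequences $(a_k)$ and $(b_k)$, respectively. We always have

$$a_k-b_k=\int_0^1\nabla_xf(\hat x+st_ku_k,z_k)u_k\,ds\longrightarrow\nabla_xf(\hat x,z)u,\tag{2}$$

since continuity of $\nabla_xf$ at $(\hat x,z)$ makes the integrand converge uniformly in $s$. Hence $A(z)=\nabla_xf(\hat x,z)u+B(z)$.

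Now take the union over $z\in K$. The sets $A(z)$ have union $DG(\hat x,\hat y)(u)$ by Definition 2.1, because every sequence in $K$ has a subsequence converging in $K$. If $\hat F(z)=\hat y$, then $B(z)=T_{\hat F}(K,z)$ by Definition 2.2. Otherwise $t_kb_k\to\hat F(z)-\hat y\neq0$, so $B(z)=\emptyset$. This gives (1). □

**Remark 3.1** If $K$ is nonempty and compact and $F$ is continuously Fréchet differentiable, then (A) holds and $\nabla_xF(\hat x,z)u=\nabla F(\hat x,z)(u,0)$. Thus Theorem 3.1 contains [10, Theorem 3.1]. That result is stated for $u$ in the domain of $DG(\hat x,\hat y)$. Since $0\in T_{\hat F}(K,z)$ and $\Omega(\hat x,\hat y)\neq\emptyset$, formula (1) shows that this domain is all of $\mathbb{R}^n$.

For compact $K$, assumption (A) holds in Case (∗) when $H$ is continuously differentiable, and in Case (∗∗) when $Q$ is merely continuous. The latter case, obtained in [10, Remark 3.1] by inspecting the proof, is therefore included as well.

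The only analytic step in the proof is (2). The next example shows that Fréchet differentiability of $F$ alone is not enough for the theorem.

**Example 3.1** Let $n=m=1$, $K=[0,1]$ and $(\hat x,\hat y)=(2,0)$. Put $F(2,0)=0$ and

$$F(2+h,z)=z^2-\frac{4hz^4}{h^2+z^4},\qquad(h,z)\neq(0,0).$$

Then $F$ is smooth away from $(2,0)$, and $|F(2+h,z)|\leq3z^2$. So $F$ is Fréchet differentiable everywhere, with $\nabla F(2,0)=0$. Since $\hat F(z)=z^2(2-z)$, we have $\Omega(2,0)=\{0\}$, and the right-hand side of (1) is $T_{\hat F}(K,0)\subset[0,\infty)$.

On the other hand, $z_k=1/k$, $t_k=z_k^2$ and $u_k=1$ give $a_k=-(2+z_k^2-z_k)\to-2$. Hence $-2\in DG(2,0)(1)$, and (1) fails.

## 4 Optimality conditions for the (GWVVI)

A point $\hat x\in K$ solves the (GWVVI) exactly when $\hat F(z)\notin\operatorname{int}C$ for all $z\in K$. Following [10], we call $\hat x$ a *local optimal solution* if this holds for all $z\in K$ in some neighborhood of $\hat x$. The next statement recovers Theorems 4.3, 4.4 and 4.5 of [10].

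**Theorem 4.1** *Assume* (A). *Let $\hat x\in K$ and $D:=DG(\hat x,0)(0)$.*

(i) *If $\hat x$ solves the (GWVVI), then $D\cap\operatorname{int}C=\emptyset$.*

(ii) *If $\hat x$ is a local optimal solution and $\Omega(\hat x,0)=\{\hat x\}$, then $D\cap\operatorname{int}C=\emptyset$.*

(iii) *If $D\cap C=\{0\}$, then $\hat x$ is a local optimal solution.*

*Proof* Since $\hat F(\hat x)=0$, we have $0\in G(\hat x)$ and $\hat x\in\Omega(\hat x,0)$. Theorem 3.1 with $u=0$ gives

$$D=\bigcup_{z\in\Omega(\hat x,0)}T_{\hat F}(K,z).$$

Suppose that $v\in D\cap\operatorname{int}C$. Then $\hat F(z_k)/t_k\to v$ for some $t_k\downarrow0$ and some $z_k\in K$ converging to a point of $\Omega(\hat x,0)$. Thus $\hat F(z_k)\in\operatorname{int}C$ for large $k$, and $\hat x$ is not a solution. If $\Omega(\hat x,0)=\{\hat x\}$, then $z_k\to\hat x$, so $\hat x$ is not a local optimal solution either. This proves (i) and (ii).

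If $\hat x$ is not a local optimal solution, choose $z_k\to\hat x$ in $K$ with $\hat F(z_k)\in\operatorname{int}C$. Since $C$ is pointed, $0\notin\operatorname{int}C$, so the numbers $t_k:=\|\hat F(z_k)\|$ are positive. They tend to zero by continuity. A subsequence of $\hat F(z_k)/t_k$ converges to a unit vector, which lies in $T_{\hat F}(K,\hat x)\cap C\subset D\cap C$. This proves (iii). □
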